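\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\CC{\mathcal{C}}
\def\TT{\mathcal{T}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\1}{\boldsymbol{1}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{\bf Mean age of information without preemption\\ and without a clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard small-buffer systems for keeping information fresh react to
arrivals and departures and never measure time. We determine how much this can
cost in stationary mean age of information. There is one non-preemptive server,
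and message sizes are i.i.d., have finite variance and are unknown before
service. For Poisson arrivals we prove a lower bound that holds for every buffer
size, service order and waiting rule. We deduce that the best clock-free system
with $k$ idle states, tuned to the arrival rate and the size distribution, is
within a factor $\sqrt{1+1/\min(k,3)}$ of the optimum, and that this factor is
sharp. Thus two cells and a three-state randomized counter achieve $2/\sqrt3$,
and no amount of buffer or memory improves this constant. For renewal arrivals
of finite variance we solve the same problem within the class of one-cell
systems. There the sharp factor is $(1+\sqrt{5+4/k})/2$, which decreases from
$2$ to the golden ratio.
\end{abstract}

\section{Introduction}

When only the latest message matters to its recipient, a transmission system is
judged by the freshness of what it has delivered. The usual measure is the age of
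information (AoI). Its distribution has been computed for many queueing systems,
and these systems can be compared with one another. Such comparisons do not tell
a designer how far the winner is from the best that can be done. For this one
needs a lower bound.

Let us define the measure. Messages arrive at a single server, which processes
some of them, one at a time and without interruption. Suppose that the $i$-th
service starts at time $S_i$, lasts $\sigma_i$ (the size of the message), and
concerns a message that arrived at time $A_i\le S_i$. The AoI at time $t$ is
\[
\alpha(t):=t-\max\{A_i:\ S_i+\sigma_i\le t\}.
\]

Kesidis, Konstantopoulos and Zazanis \cite{KKZ21} consider two families of
non-preemptive systems with a buffer of $n$ cells, one of which holds the message
in service. The system $\BB_n$, $n\ge1$, serves in order of arrival and blocks
when full. The system $\PP_n$, $n\ge2$, serves the newest message first and pushes
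out the oldest. They derive the law of $\alpha$ for $\BB_2$ and $\PP_2$ (for the
latter see also \cite{Inoue}), and they propose the rule of thumb that at most one
message should be stored. They also point out that technology may limit what a
system can observe, and they ask about policies that use elapsed times.

None of $\BB_n,\PP_n$ uses elapsed times. We call a system \emph{clock-free} if
it decides when to end an idle period by counting arrivals and tossing coins
only. It has \emph{$k$ idle states} if, while the server is idle, this decision is
made by a randomized automaton with at most $k$ states which takes one step per
arrival. Precise definitions are in Section~\ref{basic}. Each $\BB_n$ and $\PP_n$
has one idle state, the empty buffer.

The simplest way to add idle states is the following system, denoted by
$\CC_{n,p}$. It has two cells, and the second cell always keeps the newest
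message. A counter is set to $0$ whenever a service starts. Each later arrival
advances the counter by one with probability $p$, until it reaches $n$. The newest
message enters service as soon as the server is free and the counter shows $n$.
This system has $n$ idle states, and $\CC_{1,1}=\PP_2$.

Except in Section~\ref{renewal}, arrivals are Poisson with rate $\lambda$.
Throughout, sizes are i.i.d.\ copies of a positive random variable $\sigma$ with
distribution $G$, mean $m$ and second moment $m_2<\infty$, and a size is not known
before its service starts. All systems are stationary. Let $\Delta^*$ be the
infimum of $\E\alpha$ over all non-preemptive systems, which may have any buffer,
timers and time stamps. Let $\Delta_k$ be the infimum over clock-free systems with
$k$ idle states, and $\Delta_\infty$ the infimum over all clock-free systems. In
each infimum the system may depend on $\lambda$ and $G$.

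Our main results are Theorems~\ref{thmlow}, \ref{thmmain} and \ref{thmren}.
Theorem~\ref{thmlow} states that
\[
\Delta^*\ \ge\ m+\frac1\lambda+h,\qquad\text{where $h>0$ solves}\quad
h^2+\frac{2h}{\lambda}=\E\big[((\sigma-\tau-h)^+)^2\big]
\]
and $\tau$ is an independent exponential random variable with rate $\lambda$.
Theorem~\ref{thmmain} states that, for every $\lambda$,
\[
\sup_G\frac{\Delta_1}{\Delta^*}=\sqrt2,\qquad
\sup_G\frac{\Delta_2}{\Delta^*}=\sqrt{\frac32},\qquad
\sup_G\frac{\Delta_k}{\Delta^*}=\sqrt{\frac43}\quad(3\le k\le\infty),
\]
and that these guarantees are achieved by explicit systems $\CC_{n,p}$. So no
non-preemptive system can take more than $13.4\%$ off the mean AoI of $\PP_2$
equipped with a suitable three-state counter. This gives a minimax form to the
rule of thumb of \cite{KKZ21}. Two cells and three idle states attain the best
constant available without a clock, and neither two idle states nor one cell
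(Proposition~\ref{onecell}) will do. Theorem~\ref{thmren} treats renewal arrivals,
comparing one-cell systems with and without a clock. In that setting every
additional state improves the constant.

That deliberate idling can reduce AoI was shown by Yates \cite{Yates} and by Sun
et al.\ \cite{Sun} for a source that generates messages at will. The optimal
threshold of \cite{Sun} is the limit of our $h$ as $\lambda\to\infty$. For Poisson
arrivals, Zou, Ozel and Subramaniam \cite{Zou} compute the mean AoI of $\BB_1$ and
$\PP_2$ with deterministic waits. Bedewy, Sun and Shroff \cite{BSS} prove that
serving the newest message without preemption is within an additive constant of
optimal if $G$ is new better than used. The best earlier guarantee we know for
arbitrary $G$ is the factor $3$ of Saurav \cite{Saurav}, which holds for several
sources and uses timed idle periods; see also \cite{SV22}. Saurav and Vaze
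\cite{SV21} study instantaneous service with a fee per transmission. They find the
optimal timer for Poisson arrivals, and show that random thinning is then within a
factor $2$ of the offline optimum. Our extremal examples imitate their model, with
a rare long message playing the role of the fee. Waiting for $n$ arrivals is the
classical $N$-policy \cite{YN}, compared with a timer for queueing costs in
\cite{Heyman} and used for an age--energy tradeoff in \cite{Xu}. For recent work
on optimal policies with preemption, which we exclude, see \cite{Li}. To our
knowledge, the lower bound and the sharp constants above are new.

Section~\ref{basic} sets up the model. The lower bound is proved in
Section~\ref{timer} and the sharp constants in Section~\ref{counter}.
Section~\ref{compare} deals with $\PP_2$ itself, with one-cell systems, with a
second measure of freshness and with tail probabilities. Renewal arrivals are the
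subject of Section~\ref{renewal}, and Section~\ref{final} lists what remains open.

\section{Basic framework}\label{basic}

We choose the unit of time so that $\lambda=1$. We write $\tau$ for an exponential
random variable with mean $1$ and $\Gamma_j$ for a sum of $j$ independent copies of
it, both independent of everything else. Also,
\[
c_k:=\sqrt{1+1/k},\qquad c_\infty:=1,\qquad \epsilon:=c_3-1=0.15470\ldots
\]

A \emph{system} is a marked point process $(S_i,A_i,\sigma_i)$, $i\in\Z$, of finite
intensity, jointly stationary with the arrivals under $\P$, such that $A_i\le S_i$
is an arrival epoch and $S_{i+1}\ge S_i+\sigma_i$. Let $\P^0$ be the Palm
probability with respect to the service starts $\{S_i\}$. Under $\P^0$ we have
$S_0=0$, and we write $Y:=S_1$, $\sigma:=\sigma_0$, and $0<T_1<T_2<\cdots$ for the
arrivals after time $0$. Our only further requirement is non-anticipation:
\begin{quote}
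Under $\P^0$, the size $\sigma$ has law $G$, the sequence $(T_j)$ is a Poisson
process, and $\sigma$, $(T_j)$ and $(S_i,A_i)_{i\le0}$ are independent.
\end{quote}
This holds for every stationary policy that knows neither future arrivals nor the
sizes of messages it has not started. As in \cite{KKZ21}, the basic tool is the
Palm inversion formula \cite{BB}: for a nonnegative process $Z$ jointly stationary
with the system,
\begin{equation}\label{palm}
\E Z(0)=\frac{1}{\E^0Y}\,\E^0\!\int_0^YZ(t)\,dt .
\end{equation}
We abbreviate $\E Z(0)$ to $\E Z$. It is convenient to work with the age of the
newest message that has \emph{entered} service,
\[
\zeta(t):=t-\max\{A_i:\ S_i\le t\}.
\]
Under $\P^0$ put $W:=\zeta(0)$, so that $\zeta(t)=W+t$ on $[0,Y)$.

\begin{lemma}\label{shift}
For every system,
\begin{equation}\label{mean}
\E\alpha=m+\E\zeta=m+\frac{\E^0[WY+Y^2/2]}{\E^0Y}\ \ge\ m+\frac{\E^0Y^2}{2\E^0Y}.
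\end{equation}
\end{lemma}

\begin{proof}
Let $X:=\zeta(0-)-\zeta(0)\ge0$. Under $\P^0$, the difference $\alpha-\zeta$ equals
$X$ on $[0,\sigma)$ and $0$ on $[\sigma,Y)$, and $X$ is independent of $\sigma$. By
\eqref{palm}, $\E[\alpha-\zeta]=m\,\E^0X/\E^0Y$. It remains to show that
$\E^0X=\E^0Y$. With $W':=\zeta(S_{-1})$ we have $X=(S_0-S_{-1})+W'-W$, and $W'$ has
the law of $W$. For each $b>0$, the positive and negative parts of
$\min(W',b)-\min(W,b)$ have equal means. As $b\to\infty$ they increase to the
positive and negative parts of $W'-W$. The negative part is at most $S_0-S_{-1}$,
which is integrable. Hence $\E^0[W'-W]=0$.
\end{proof}

All our upper bounds in Sections~\ref{timer} and \ref{counter} come from one
construction. After each service start, a fixed stopping rule, applied to the
subsequent arrivals and to coin tosses, selects an arrival epoch $T$ with
$\E T^2<\infty$. The newest message then enters service at time $Y=\max(\sigma,T)$.
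We call this the system with \emph{trigger} $T$. It needs two cells. Its cycles are
i.i.d., which provides the stationary version, and we drop the superscript in
$\E^0$ for quantities belonging to one cycle.

\begin{lemma}\label{trigger}
For the system with trigger $T$,
\[
\E\alpha=m+\omega+\frac{\E Y^2}{2\E Y},\qquad\text{where}\quad
\omega:=\E W=\E\min\big(\tau,(\sigma-T)^+\big)=\P(T+\tau\le\sigma).
\]
\end{lemma}

\begin{proof}
Every cycle contains an arrival, so $W$ is determined by the preceding cycle and is
independent of $Y$. Now use \eqref{mean}. If $T\ge\sigma$, the next message starts
service with age $0$. If $T<\sigma$, its age is the distance from $\sigma$ back to
the last arrival in $[T,\sigma]$. Arrivals after $T$ are Poisson, so this distance
is distributed as $\min(\tau,\sigma-T)$. Finally, $\E\min(\tau,u)=\P(\tau\le u)$ for
$u\ge0$.
\end{proof}

We say that a system is \emph{clock-free} if, under $\P^0$, the next service starts
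at the $N$-th arrival after time $\sigma$ (at time $\sigma$ itself if $N=0$), where
$(\sigma,N)$ is independent of the arrival process seen from time $\sigma$ onwards.
It has \emph{$k$ idle states} if, in addition, the law of $N$ is a mixture of the
point mass at $0$ and of laws of absorption times of discrete-time Markov chains
with at most $k$ transient states. For $k=\infty$ the law of $N$ is unrestricted.
These definitions are generous. They allow any buffer and any service order, and
$N$ may depend in any way on what happened up to time $\sigma$.

In a clock-free system the idle period $Y-\sigma$ is distributed, given
$(\sigma,N)$, as $\Gamma_N$. Therefore \eqref{mean} gives
\begin{equation}\label{free}
\E\alpha\ \ge\ m+\frac{m_2+\E^0[N(N+1)]}{2(m+\E^0N)}.
\end{equation}
Aldous and Shepp \cite{AS} proved that the absorption time $I$ of a continuous-time
Markov chain with $k$ transient states satisfies $\var I\ge(\E I)^2/k$. Apply this
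to a discrete-time chain run at the epochs of a Poisson process, and use Jensen's
inequality for mixtures. We find that, with $k$ idle states,
\begin{equation}\label{erlang}
\E^0[N(N+1)]\ \ge\ c_k^2\,(\E^0N)^2 .
\end{equation}
This is also true, trivially, for $k=\infty$.

\section{The $\TT$ system and a lower bound}\label{timer}

Let $h>0$ be the solution of
\begin{equation}\label{h}
h^2+2h=\E\big[((\sigma-\tau-h)^+)^2\big],\qquad\text{and put}\quad g:=1+h .
\end{equation}
There is exactly one solution, because the left side increases from $0$ to $\infty$
while the right side is continuous, nonincreasing and positive at $0$. Let $\TT$ be
the system whose trigger is the first arrival after time $h$. It uses a timer.

\begin{theorem}\label{thmlow}
For Poisson arrivals of rate $1$ and every $G$ with $m_2<\infty$,
\[
m+g\ \le\ \Delta^*\ \le\ \E\alpha_\TT\ \le\ m+g+\P(h+\Gamma_2\le\sigma).
\]
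\end{theorem}

\begin{proof}
Consider any system. Let $w(t)$ be the time since the last arrival, so that
$w\le\zeta$ and $\E w=1$. Under $\P^0$, let $L(t)$ be the last arrival epoch in
$(0,t]$, with $L(t)=0$ if there is none. Every message started by time $0$ arrived
by time $0$. Hence $\zeta(t)-w(t)\ge L(t)$ on $[0,Y)$. Since $Y\ge\sigma$,
\begin{equation}\label{path}
\int_0^Y(L(t)-h)\,dt\ \ge\ \int_0^\sigma(L(t)-h)^+\,dt-\int_0^\infty(h-L(t))^+\,dt .
\end{equation}
The right side does not involve the decisions of the system. The variable $L(t)$ is
independent of $\sigma$ and distributed as $(t-\tau)^+$. So the two integrals on the
right have means $\frac12\E[((\sigma-\tau-h)^+)^2]$ and $h+h^2/2$, which are equal by
\eqref{h}. By \eqref{palm}, $\E[\zeta-w]\ge h$, and Lemma~\ref{shift} gives
$\E\alpha\ge m+1+h$.

In $\TT$ we have $L(t)>h$ exactly when $t\ge T$, and $Y=\max(\sigma,T)$. So
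\eqref{path} is an equality. Moreover $\zeta-w\le L+W$ on $[0,Y)$, with $W$
independent of $Y$. Hence $\E[\zeta-w]\le h+\omega$. Since $T-h$ is exponential,
Lemma~\ref{trigger} gives $\omega=\P(h+\Gamma_2\le\sigma)$.
\end{proof}

\begin{corollary}\label{crude}
We have $m\le2g$, $\ g\le\sqrt{1+m_2}$, and $\Delta^*\le2m+\sqrt{1+m_2}$.
\end{corollary}

\begin{proof}
By \eqref{h} and Jensen's inequality, $((m-g)^+)^2\le g^2-1\le m_2$. Also
$\omega\le m$ by Lemma~\ref{trigger}.
\end{proof}

\section{The $\CC_{n,p}$ systems}\label{counter}

The trigger of $\CC_{n,p}$ is distributed as $\Gamma_n/p$, so
\[
\E T=n/p,\qquad \E T^2=c_n^2(\E T)^2 .
\]
We compare its mean AoI with $m+g$. We first bound the mean time $\omega$ that a
served message has spent in the second cell.

\begin{lemma}\label{wait}
For $\CC_{n,p}$, with any $p\in(0,1]$ and any $G$,
\begin{align*}
n=1:&\quad \omega\le0.324\,m\quad\text{and}\quad\omega\le\epsilon m+0.353,\\
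n=2:&\quad \omega\le0.201\,m\quad\text{and}\quad\omega\le\epsilon m+0.176,\\
n=3:&\quad \omega\le0.153\,m.
\end{align*}
In particular, $m+\omega\le c_nm$ for $n=1,2,3$.
\end{lemma}

\begin{proof}
By Lemma~\ref{trigger}, $\omega\le\E H_n(\sigma)$, where
$H_n(s):=\int_0^st^ne^{-t}\,dt/n!$. The function $H_n$ vanishes at $0$, is convex on
$[0,n]$ and is concave on $[n,\infty)$. On $[n,\infty)$ it lies below its tangent at
any $s_0\ge n$. Here are five tangents, with coefficients rounded up.
\[
\begin{array}{c|ccccc}
(n,s_0)&(1,2)&(1,3)&(2,7/2)&(2,4)&(3,5)\\ \hline
\text{intercept}&0.053&0.353&0.032&0.176&0.034\\
\text{slope}&0.271&0.150&0.185&0.147&0.141
\end{array}
\]
On $[n,\infty)$ they lie below the lines $0.324s$, $\epsilon s+0.353$, $0.201s$,
$\epsilon s+0.176$ and $0.153s$, respectively. Each of these lines is nonnegative at
$0$, so by convexity it dominates $H_n$ on $[0,n]$ too. Take expectations at
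$s=\sigma$.
\end{proof}

The next proposition reduces the comparison to the sign of a quadratic, which
depends on $G$ only through $g$.

\begin{proposition}\label{key}
Consider $\CC_{n,p}$ and a number $\gamma\ge g$ such that
\[
D:=\E T^2-2\gamma\,\E T+g^2-1\le0 .
\]
\textup{(i)} We have $\E\alpha\le m+\omega+\gamma$.

\noindent
\textup{(ii)} Suppose also that $p=1$, that $\gamma\ge c_3g$, and that either $n=1$,
or $n=2$ and $g\ge\sqrt3$. Then $\E\alpha\le c_3m+\gamma$.
\end{proposition}

\begin{proof}
Let $F=1-\bar F$ be the distribution function of $T$, and set
\[
d:=\E\int_0^\sigma F(t)\,dt=\E(\sigma-T)^+,\qquad
J:=\E\int_0^\sigma\bar F(t)\log\frac1{\bar F(t)}\,dt\ \ge0 .
\]
Since $Y=\max(\sigma,T)$ with $\sigma$ and $T$ independent, $\E Y=\E T+d$ and
\begin{equation}\label{cycle}
\E\big[\tfrac12Y^2-\gamma Y\big]=\E\big[\tfrac12T^2-\gamma T\big]
+\E\int_0^\sigma(t-g)F(t)\,dt-(\gamma-g)d .
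\end{equation}
Fix $t$ and let $b:=\log(1/\bar F(t))$, so that $\P(\tau\le b)=F(t)$. Then
\[
\E(t-h-\tau)^+\ \ge\ \E\big[(t-h-\tau)\1_{\tau\le b}\big]=(t-g)F(t)+b\bar F(t).
\]
Integrate over $t\in[0,\sigma]$ and take expectations. By \eqref{h} the left side
becomes $(g^2-1)/2$. So the integral term in \eqref{cycle} is at most
$(g^2-1)/2-J$. With $D\le0$ and Lemma~\ref{trigger}, this yields
\begin{equation}\label{refined}
\E\alpha\ \le\ m+\omega+\gamma-\frac{(\gamma-g)d+J}{\E T+d},
\end{equation}
which proves (i).

For (ii), note that $\omega=\E\int_0^\sigma t^ne^{-t}\,dt/n!$ when $p=1$. If $n=1$,
then $\bar F\log(1/\bar F)=te^{-t}$. If $n=2$, then
\[
\bar F\log(1/\bar F)=(1+t)e^{-t}\int_0^t\frac{u}{1+u}\,du\ \ge\ \tfrac12t^2e^{-t}.
\]
So $J\ge\omega$ in both cases. Put $x:=\omega-\epsilon m$. By \eqref{refined} and
$\gamma-g\ge\epsilon g$, it is enough to prove that
\begin{equation}\label{goal}
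nx+xd\ \le\ \omega+\epsilon gd .
\end{equation}

\noindent{\em Case 1.} $n=2$. By Lemma~\ref{wait}, $\omega\le2\epsilon m$, which
means $2x\le\omega$. The same lemma gives $x\le0.176<\epsilon\sqrt3\le\epsilon g$.
Hence \eqref{goal} holds.

\noindent{\em Case 2.} $n=1$. Now \eqref{goal} reads $xd\le\epsilon(m+gd)$. As
$m\ge d$ and $g\ge1$, this holds if $x\le2\epsilon$. Suppose that $x>2\epsilon$.
Using $d\le m\le2g$ from Corollary~\ref{crude},
\[
m-d=\E\min(\sigma,T)=\P(T\le\sigma)\ \ge\ \omega\ >\ \epsilon(m+2)\ \ge\
\epsilon(1+1/g)\,d .
\]
Since $g+\epsilon/g\ge1+\epsilon$ for $g\ge1$, we get
\[
\epsilon(m+gd)\ \ge\ \epsilon\,(1+\epsilon+g+\epsilon/g)\,d\ \ge\
2\epsilon(1+\epsilon)\,d\ \ge\ 0.357\,d .
\]
By Lemma~\ref{wait}, $x\le0.353$, and \eqref{goal} follows.
\end{proof}

In the other direction we have two bounds.

\begin{proposition}\label{obstacle}
\textup{(i)} For every $G$ and every $k$, $\ \Delta_k\ge c_k\sqrt{m_2}-m$.
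\quad\textup{(ii)} If $m_2=2+4m$, then $\Delta_\infty\ge m+2$.
\end{proposition}

\begin{proof}
Let $y:=m+\E^0N$. By \eqref{erlang}, $\E^0[N(N+1)]\ge c_k^2(y^2-2my)$. Since
$c_k^2\le2$, \eqref{free} gives
\[
\E\alpha\ \ge\ \frac{m_2}{2y}+\frac{c_k^2y}{2}-m\ \ge\ c_k\sqrt{m_2}-m .
\]
For (ii), use that $N$ is an integer. We have $(N-1)(N-2)\ge0$, that is,
$N(N+1)\ge4N-2$. So the numerator in \eqref{free} is at least $4y$.
\end{proof}

\begin{theorem}\label{thmmain}
For Poisson arrivals and $1\le k\le\infty$,
\[
\sup_G\frac{\Delta_k}{\Delta^*}=\sqrt{1+\frac1{\min(k,3)}},
\]
the supremum being over all $G$ with $m_2<\infty$. For $k\le3$, the bound
$\E\alpha\le c_k\Delta^*$ is achieved by $\CC_{n,p}$ with
\[
(n,p)=\begin{cases}
\big(k,\ \min(1,kc_k/g)\big),& g\ge kc_k-1,\\
(1,1),& g<kc_k-1\text{ and }g\le\sqrt3,\\
(2,1),& \sqrt3<g<kc_k-1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $k\le3$. By Theorem~\ref{thmlow}, the upper bound follows once we show that
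$\E\alpha\le c_k(m+g)$. In the first case take $\gamma=c_kg$. Then
$D=(c_k\E T-g)^2-1$ and $c_k\E T=\max(kc_k,g)\in[g,g+1]$, so $D\le0$.
Proposition~\ref{key}(i) and Lemma~\ref{wait} give the claim.

In the other two cases take $\gamma=c_3g$. Then
\[
D=\big(g-\sqrt3\big)\big(g-1/\sqrt3\big)\ \text{ for }n=1,\qquad
D=\big(g-\sqrt3\big)\big(g-5/\sqrt3\big)\ \text{ for }n=2 .
\]
The third case occurs only for $k=3$, and then $g<2\sqrt3-1<5/\sqrt3$. So in both
cases $n\le k$ and $D\le0$, and Proposition~\ref{key}(ii) gives
$\E\alpha\le c_3(m+g)\le c_k(m+g)$. For $k>3$ use $\Delta_k\le\Delta_3$.

For the lower bound, recall that any $m>0$ and $m_2>m^2$ are the moments of a gamma
distribution. Fix $m$ and let $m_2\to\infty$. By Proposition~\ref{obstacle}(i) and
Corollary~\ref{crude},
\[
\frac{\Delta_k}{\Delta^*}\ \ge\ \frac{c_k\sqrt{m_2}-m}{2m+\sqrt{1+m_2}}\
\longrightarrow\ c_k .
\]
Next take $m_2=2+4m$ and let $m\to0$. By Proposition~\ref{obstacle}(ii), for every $k$,
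\[
\frac{\Delta_k}{\Delta^*}\ \ge\ \frac{m+2}{2m+\sqrt{3+4m}}\ \longrightarrow\
\frac2{\sqrt3}=c_3 .\qedhere
\]
\end{proof}

The two examples show two different obstacles. When the optimal wait is long, a
$k$-state automaton cannot time it accurately, and this costs $c_k$. When the optimal
wait lies between one and two interarrival times, the arrivals are too coarse a
clock however they are counted, and this costs $2/\sqrt3$. The two costs are equal
at $k=3$.

\section{Comparisons and limitations}\label{compare}

\subsection{The $\PP_2$ system itself}

Without a counter, the worst-case loss is governed by $\lambda^2\E\sigma^2$, which
is $m_2$ in our units.

\begin{corollary}\label{p2}
Let $v\ge2$. For Poisson arrivals of rate $1$ and every $G$ with $m_2\le v$,
\[
\E\alpha_{\PP_2}\ \le\ \frac{2+v}{2\sqrt{1+v}}\,\Delta^* .
\]
The constant cannot be lowered, even if $\PP_2$ is replaced by the best of all
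$\BB_n$, $n\ge1$, and $\PP_n$, $n\ge2$.
\end{corollary}

\begin{proof}
Let $u:=\sqrt{1+v}\ge\sqrt3$. The constant is $c:=(u+1/u)/2\ge c_3$. For $\CC_{1,1}$
and $\gamma=cg$ we have $D=(g-u)(g-1/u)\le0$ by Corollary~\ref{crude}. Apply
Proposition~\ref{key}(ii) and Theorem~\ref{thmlow}. Conversely, all the listed
systems have $N\in\{0,1\}$. If $m_2=v$ and $m\le1$, then \eqref{free} gives
$\E\alpha\ge(v+2)/(2m+2)$, whereas $\Delta^*\le2m+u$. Let $m\to0$.
\end{proof}

The extremal distributions are highly variable, and for a given $G$ it is better to
use Theorem~\ref{thmlow} directly. Take the two examples of \cite{KKZ21} with
$\lambda=m=1$. For exponential sizes, \eqref{h} becomes $h^2+2h=e^{-h}$, so
$\Delta^*\ge2.315$, against $\E\alpha_{\PP_2}=29/12\approx2.417$. For deterministic
sizes, $\Delta^*\ge2.095$, against $\E\alpha_{\PP_2}\approx2.168$. In neither
example can a non-preemptive system improve on $\PP_2$ by $5\%$.

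\subsection{The second cell is needed}

A system has \emph{one cell} if every message is either served upon arrival or lost.

\begin{proposition}\label{onecell}
For Poisson arrivals there is a $G$ for which every clock-free one-cell system has
$\E\alpha>1.157\,\Delta^*>c_3\Delta^*$.
\end{proposition}

\begin{proof}
Let $\sigma=12$ with probability $1/60$ and $\sigma=\eta:=0.001$ otherwise, so that
$0.2<m<0.201$. With one cell, $N\ge1$. The quantity
\[
\E^0[(Y-2)^2\mid\sigma,N]=N+(\sigma+N-2)^2
\]
is then at least $122$ if $\sigma=12$, and at least $2-2\eta$ if $\sigma=\eta$. Thus
$\E^0(Y-2)^2\ge4-2\eta$, that is, $\E^0Y^2\ge4\E^0Y-2\eta$. Since $\E^0Y\ge1$,
\eqref{mean} gives $\E\alpha\ge m+2-\eta>2.199$.

At $h=0.68$ the left side of \eqref{h} is $1.8224$ and the right side is at most
$(10.32^2+1)/60<1.8$. So $h<0.68$. The system $\TT$ has
$\omega\le\E\min(\tau,\sigma)\le\eta+1/60<0.018$. Hence
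$\Delta^*<0.201+1.68+0.018=1.899$, and $2.199/1.899>1.157$.
\end{proof}

\subsection{The measure $\beta$}

The time $w(t)$ since the last arrival is a part of $\alpha(t)$ that no system can
remove. The measure $\beta(t):=\alpha(t)-w(t)$ of \cite{KKZ20}, recalled at the end
of \cite{KKZ21}, leaves it out. Since $\E\beta=\E\alpha-1$, the optimal systems are
the same, but the ratios change.

\begin{corollary}
For Poisson arrivals of rate $1$, the supremum of $(\Delta_k-1)/(\Delta^*-1)$ over
all $G$ with $m_2<\infty$ equals $3/2$ for $k=1$, and $(1+\sqrt3)/2$ for
$2\le k\le\infty$.
\end{corollary}

\begin{proof}
The lower bounds follow from Proposition~\ref{obstacle} and Corollary~\ref{crude} as
$m\to0$, with $m_2=8$ for $k=1$ and $m_2=2+4m$ for $k\ge2$.

Let $b$ be the claimed constant and $\gamma:=1+bh$. If $n\le2$ and $D\le0$, then
Proposition~\ref{key}(i), Lemma~\ref{wait} and Theorem~\ref{thmlow} give
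$\E\beta\le1.324\,m+bh\le b(\Delta^*-1)$. So we only need to make $D\le0$.

If $h\le2b-2$, use $\CC_{1,1}$, for which $D=h(h+2-2b)$. If $k=1$ and $h>1$, use
$\CC_{1,2/\gamma}$, for which $D=-(h-2)^2/8$. If $k\ge2$ and $|h-\sqrt3|\le1$, use
$\CC_{2,1}$, for which $D=(h-\sqrt3)^2-1$. If $k\ge2$ and $h>\sqrt3+1$, use
$\CC_{2,3/\gamma}$. Then $D=g^2-1-2\gamma^2/3$, which is negative because
$\gamma/g\ge(1+2b)/3>\sqrt{3/2}$.
\end{proof}

\subsection{Tail probabilities}

There is no analog of Theorem~\ref{thmmain} for the probability that the AoI exceeds
a given level.

\begin{proposition}
For Poisson arrivals and every $C\ge1$ there are a distribution $G$, a level $x$ and
a one-cell system for which $\P(\alpha>x)$ is at most $1/C$ times its value in any
clock-free system.
\end{proposition}

\begin{proof}
Put $b:=12C$, $x:=3e^b$ and $m:=e^{b-x}<1$. Let $\sigma=4x$ with probability
$m/(6x)$, and otherwise let it equal the constant that makes $\E\sigma=m$. Then
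$\E(\sigma-x)^+\ge m/2$.

Consider the one-cell system that rejects arrivals for $b$ time units after each
departure. Between two departures its AoI rises at unit rate to a value distributed
as $\sigma+b+\tau+\sigma'$, with $\sigma'$ a copy of $\sigma$. The mean time spent
above $x$ is thus at most $2m+\E(b+\tau-x)^+=3m$. Hence $\P(\alpha>x)\le3m/b=m/(4C)$.

In any system, $\alpha(t)\ge t$ on $[0,Y)$ under $\P^0$, so
$\P(\alpha>x)\ge\E^0(Y-x)^+/\E^0Y$. The function $y\mapsto(y-x)^+$ is superadditive
on $[0,\infty)$, and $\E(\Gamma_2-x)^+=(2+x)e^{-x}\ge3m$. Therefore
$\E(\Gamma_j-x)^+\ge3m\lfloor j/2\rfloor\ge jm$ for $j\ge2$. For a clock-free system,
with $u:=\E^0[N\1_{N\ge2}]$, superadditivity now gives
\[
\P(\alpha>x)\ \ge\ \frac{m/2+mu}{2+u}\ \ge\ \frac m4 .\qedhere
\]
\end{proof}

\section{Renewal arrivals}\label{renewal}

In this section the interarrival times are i.i.d.\ and positive, with mean $a$ and
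finite second moment $2ar$. We consider one-cell systems only. Under $\P^0$ there is
then an arrival at $T_0=0$, and
\[
Y=T_K,\qquad K\ge\nu:=\min\{j:\ T_j\ge\sigma\}.
\]
In the non-anticipation condition, $(T_j)$ is now the renewal process, and we also
require that $T_{j+1}-T_j$ be independent of $(T_j,\1_{K>j})$ for each $j$. The system
is clock-free if $N:=K-\nu+1$ is independent of the interarrival times after
$T_\nu$. Idle states are defined through the law of $N$ as before, so \eqref{erlang}
still holds. Let $\Lambda^*$ be the infimum of $\E\alpha$ over one-cell systems, and
$\Lambda_k$ the infimum over clock-free one-cell systems with $k$ idle states.

Write $Y^2=\sum_{j<K}(T_{j+1}^2-T_j^2)$. Non-anticipation gives
\begin{equation}\label{wald}
\E^0Y=a\,\E^0K,\qquad \E^0Y^2=2ar\,\E^0K+2a\,\E^0\sum_{j<K}T_j .
\end{equation}
Lemma~\ref{shift} did not use the Poisson assumption, and now $W=0$. Hence
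\begin{equation}\label{renmean}
\E\alpha=m+\frac{\E^0Y^2}{2\E^0Y}=m+r+\frac{\E^0\sum_{j<K}T_j}{\E^0K}.
\end{equation}
The role of the fee per service is played by
\[
\kappa:=2a\,\E^0\sum_{j<\nu}T_j,
\]
which does not depend on the system.

\begin{lemma}\label{renlow}
For every one-cell system there is a $y\ge m+r$ such that $\E\alpha\ge y+\kappa/(4y)$.
\end{lemma}

\begin{proof}
Let $z:=\E^0Y$. Since $K\ge\nu$, \eqref{renmean} gives
$\E\alpha\ge m+r+\kappa/(2z)$. We show that also $\E\alpha\ge z/2+\kappa/(2z)$. The
lemma then follows with $y=\max(m+r,z/2)$.

The function $U(s):=\E^0\#\{j\ge0:T_j<s\}$ is subadditive. As in Lorden's argument
\cite{Lorden}, integrating $U(s)\le U(t)+U(s-t)$ over $t\in[0,s]$ gives
$\int_0^sU(t)\,dt\ge sU(s)/2$. Therefore
\[
\E^0\sum_jT_j\1_{T_j<s}=\int_0^s\big(U(s)-U(t)\big)\,dt\ \le\ \tfrac12sU(s).
\]
By Wald's identity, $aU(\sigma)=\E^0[T_\nu\mid\sigma]$. So
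$\kappa\le\E^0[\sigma T_\nu]\le\E^0[\sigma Y]$, and $\kappa$ is finite because $U$
grows linearly. From $0\le\sigma\le Y$ we get $\sigma(Y-2z)\le(Y-z)^2$. Thus
$\kappa\le2mz+\E^0(Y-z)^2$, and
\[
\E\alpha=m+\frac z2+\frac{\E^0(Y-z)^2}{2z}\ \ge\ \frac z2+\frac\kappa{2z}.\qedhere
\]
\end{proof}

\begin{lemma}\label{renup}
For $1\le k\le\infty$, $\ \Lambda_k\le m+r+c_k\sqrt\kappa$.
\end{lemma}

\begin{proof}
Use the counter of $\CC_{n,p}$ without the second cell. That is, let
$K=\max(\nu,R)$, where $R$ is the index of the $n$-th success in independent
$p$-coin tosses. This system has $n$ idle states. By \eqref{renmean},
\[
\E\alpha-m-r\ \le\ \frac{\kappa}{2a\,\E R}+\frac{a\,\E[R(R-1)]}{2\,\E R}.
\]
Here $\E R=n/p$ and $\E[R(R+1)]=c_n^2(\E R)^2$. If $\kappa=0$, take $n=p=1$.
Otherwise put $b:=\sqrt\kappa/c_k$. If $b\ge ka$, take $n=k$ and $p=ka/b$. If $b<ka$,
take $p=1$ and $n=\lfloor b/a\rfloor+1\le k$. In both cases the right side is at most
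$\kappa/(2b)+c_k^2b/2=c_k\sqrt\kappa$.
\end{proof}

\begin{theorem}\label{thmren}
For one-cell systems with renewal arrivals and $1\le k\le\infty$,
\[
\sup\frac{\Lambda_k}{\Lambda^*}=\frac{1+\sqrt{5+4/k}}{2},
\]
the supremum being over all interarrival and size distributions on $(0,\infty)$ with
finite second moments.
\end{theorem}

\begin{proof}
Write $c=c_k$ and let $Q$ be the claimed constant, so that $Q(Q-1)=c^2$. For real $x$,
\begin{equation}\label{square}
Q(1+x^2)-(1+2cx)=Q(x-c/Q)^2\ \ge0 .
\end{equation}
Given a one-cell system, take $y$ from Lemma~\ref{renlow} and $x=\sqrt\kappa/(2y)$.
By Lemma~\ref{renup} and \eqref{square},
\[
\Lambda_k\ \le\ y(1+2cx)\ \le\ Qy(1+x^2)\ \le\ Q\,\E\alpha .
\]

For the converse, put $x=c/Q$ and let $\delta\to0$ in the following example. An
interarrival time is $1$ with probability $\delta$ and $\delta^2$ otherwise, so that
$a\to0$ and $r\to1/2$. The sizes have $m=\delta^2$ and $m_2=x^2$. Then
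$\nu\le1+\sigma/\delta^2$, so $\E^0\nu\le2$. Applying \eqref{wald} with $K=\nu$ and
using $T_\nu\ge\sigma$, we get $\kappa\ge x^2-4ar$.

Consider a clock-free system with $k$ idle states, and let $u:=\E^0N+1\ge\E^0K$.
Bounding $T_j$ from below by $T_j-T_\nu$ for $\nu\le j<K$ gives
\[
\E^0\sum_{j<K}T_j\ \ge\ \frac\kappa{2a}+\frac a2\,\E^0[(N-1)(N-2)].
\]
By \eqref{erlang} and $c^2\le2$, we have
$\E^0[(N-1)(N-2)]\ge c^2(u-1)^2-4u\ge c^2u^2-8u$. So \eqref{renmean} yields
\[
\E\alpha\ \ge\ r+\frac\kappa{2au}+\frac{c^2au}2-4a\ \ge\ r+c\sqrt\kappa-4a .
\]
Hence $\liminf_{\delta\to0}\Lambda_k\ge(1+2cx)/2$.

Now consider the system with a timer that serves the first arrival at or after time
$\max(\sigma,1)$. Let $V$ be the first arrival epoch in $[1,\infty)$. Then $V\le2$,
and $V-1$ is at most $\delta^2$ times the number of short interarrival times before
the first long one. So $\E^0V\le1+\delta$ and $\E^0V^2\le1+3\delta$. We have $Y=V$ if
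$\sigma\le1$, and $Y^2\le(\sigma+1)^2\le\sigma^2+3\sigma$ if $\sigma>1$. As $Y\ge1$,
\eqref{renmean} gives
\[
\Lambda^*\ \le\ m+\tfrac12(1+3\delta+x^2+3m)\ \longrightarrow\ \tfrac12(1+x^2).
\]
By \eqref{square}, $(1+2cx)/(1+x^2)=Q$.
\end{proof}

\section{Some closing words}\label{final}

For Poisson arrivals and a non-preemptive server, the results suggest the following
design rule for the mean AoI. If $\lambda^2\E\sigma^2\le2$, then $\PP_2$ is already
within a factor $2/\sqrt3$ of the optimum. For larger values, no $\BB_n$ or $\PP_n$
has a better worst case than $\PP_2$, but a counter with three idle states restores
the factor $2/\sqrt3$. Tuning it requires only the solution of \eqref{h}. Any better
guarantee for all $G$ requires a clock, and so does any constant-factor guarantee for
tail probabilities.

We have not found $\Delta^*$ exactly; Theorem~\ref{thmlow} locates it up to the mean
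time that a served message spends in the second cell of $\TT$. We also do not know
whether the constants of Theorem~\ref{thmren} remain the same when both of the
competing systems may store messages.

\begin{thebibliography}{99}\small

\bibitem{AS} D.~Aldous and L.~Shepp. The least variable phase type distribution is
Erlang. \emph{Stochastic Models} 3, 467--473, 1987.

\bibitem{BB} F.~Baccelli and P.~Br\'emaud. \emph{Elements of Queueing Theory}, 2nd ed.
Springer, 2003.

\bibitem{BSS} A.~M.~Bedewy, Y.~Sun and N.~B.~Shroff. Minimizing the age of information
through queues. arXiv:1709.04956.

\bibitem{Heyman} D.~P.~Heyman. The $T$-policy for the M/G/1 queue. \emph{Management
Science} 23, 775--778, 1977.

\bibitem{Inoue} Y.~Inoue, H.~Masuyama, T.~Takine and T.~Tanaka. A general formula for
the stationary distribution of the age of information and its application to
single-server queues. \emph{IEEE Trans.\ Inform.\ Theory} 65, 2019.

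\bibitem{KKZ20} G.~Kesidis, T.~Konstantopoulos and M.~A.~Zazanis. The distribution of
age-of-information performance measures for message processing systems.
\emph{Queueing Systems} 95, 203--250, 2020.

\bibitem{KKZ21} G.~Kesidis, T.~Konstantopoulos and M.~A.~Zazanis. Age of information
without service preemption. arXiv:2104.08050.

\bibitem{Li} A.~Li, Y.~\.Ince and E.~Uysal. Taming the heavy tail: age-optimal
preemption. arXiv:2601.16624.

\bibitem{Lorden} G.~Lorden. On excess over the boundary. \emph{Ann.\ Math.\ Statist.}
41, 520--527, 1970.

\bibitem{Saurav} K.~Saurav. 3-competitive policy for minimizing age of information in
multi-source M/G/1 queuing model. arXiv:2201.03502.

\bibitem{SV21} K.~Saurav and R.~Vaze. Minimizing the sum of age of information and
transmission cost under stochastic arrival model. \emph{Proc.\ IEEE INFOCOM}, 2021;
arXiv:2104.10905.

\bibitem{SV22} K.~Saurav and R.~Vaze. Scheduling to minimize age of information with
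multiple sources. arXiv:2204.02953.

\bibitem{Sun} Y.~Sun, E.~Uysal-Biyikoglu, R.~D.~Yates, C.~E.~Koksal and N.~B.~Shroff.
Update or wait: how to keep your data fresh. \emph{IEEE Trans.\ Inform.\ Theory} 63,
7492--7508, 2017.

\bibitem{Xu} J.~Xu, X.~Wu, Q.~Huang and P.~Sun. How should the server sleep?
Age-energy tradeoff in sleep-wake server systems. arXiv:2204.12020.

\bibitem{YN} M.~Yadin and P.~Naor. Queueing systems with a removable service station.
\emph{Operational Research Quarterly} 14, 393--405, 1963.

\bibitem{Yates} R.~D.~Yates. Lazy is timely: status updates by an energy harvesting
source. \emph{Proc.\ IEEE ISIT}, 2015.

\bibitem{Zou} P.~Zou, O.~Ozel and S.~Subramaniam. Waiting before serving: a companion
to packet management in status update systems. arXiv:1901.02873.

\end{thebibliography}

\end{document}
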